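\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\calM{\mathcal{M}}
\def\calW{\mathcal{W}}
\def\calU{\mathcal{U}}
\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\hmu{\widehat\mu}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Second-Order Sample Complexity of\\ Distributionally Robust Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the largest expected payoff over $\RR^k$-valued martingales with $d$ dates whose marginals are within Wasserstein distance $\eps$ of given benchmarks. Zhou, Blanchet and Glynn bounded the error caused by replacing each benchmark with $n$ samples by $O(n^{-1/2})$ for $k=1$ and by $O(n^{-1/k})$ in higher dimension. For Lipschitz semiconvex payoffs we improve this to $n^{-1/2}$ for $k\le3$, and to $n^{-2/k}$ up to logarithms for $k\ge4$. The bound holds for every $d$ in two settings: for arbitrary marginals on compact domains if the payoff is a sum over consecutive dates, and for arbitrary path dependence on the whole space if the marginals have densities bounded above and below on convex bodies. No estimator improves the exponent $2/k$, and $1/k$ is optimal for payoffs that are only Lipschitz. The two settings cannot be merged: the bound fails for a smooth payoff with five dates and singular marginals.
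\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of an exotic option over all martingale models with prescribed marginals \cite{BHP}. The problem is difficult to estimate from data. Empirical marginals are rarely in convex order, and with two or more assets the value is not even continuous in the marginals \cite{BJ}. Zhou, Blanchet and Glynn \cite{ZBG} avoid both obstacles by letting the marginals move by a total Wasserstein distance $\eps$. They call the result distributionally robust MOT ($\eps$-DRMOT), and their main theorem bounds its sampling error by the Wasserstein error of the empirical marginals. We show that for a large class of payoffs, in high dimension, the sampling error behaves like the \emph{square} of that quantity.

\subsection{The mathematical formulation}

Write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed Euclidean balls, and $\nu(u)=\int u\,d\nu$. Lipschitz constants and the $1$-Wasserstein distance $\calW$ refer to $\|\cdot\|$. A function $u$ is \emph{$\lambda$-semiconvex} if $u+\frac\lambda2|\cdot|^2$ is convex. This covers convex payoffs, such as basket, spread, Asian and lookback options, and all payoffs with a bounded Hessian.

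Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with $\Omega_i\subseteq\RR^k$ closed and convex, and let $\calM(\Omega)$ be the set of laws of integrable martingales $X=(X_1,\dots,X_d)$ in $\Omega$. For a payoff $f$ and marginals $\nu=(\nu_1,\dots,\nu_d)$, put
\[
D_\nu(\pi)=\sum_{i=1}^d\calW(\pi_i,\nu_i),\qquad
I_\nu(\eps)=\sup\{\EE_\pi f:\ \pi\in\calM(\Omega),\ D_\nu(\pi)\le\eps\},
\]
where $\pi_i$ is the $i$-th marginal of $\pi$ and $\sup\varnothing=-\infty$. By gluing couplings, $D_\nu(\pi)$ is the distance from $\pi$ to the set of laws with marginals $\nu$, so this is the problem of \cite{ZBG}. The benchmarks always satisfy the following condition.

\begin{assumption}\label{a.order}
Each $\mu_i$ has compact support in $\Omega_i$, and $\mu_1,\dots,\mu_d$ increase in convex order.
\end{assumption}

By Strassen's theorem, some martingale has marginals $\mu=(\mu_1,\dots,\mu_d)$. Let $\hmu_i$ be the empirical law of $n$ samples from $\mu_i$, all $nd$ samples being independent. Set $I=I_\mu$ and $I_n=I_{\hmu}$.

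\subsection{The main goal and the contributions}

For bounded continuous payoffs on compact domains, \cite[Theorems 2 and 3]{ZBG} bound $|I_n(\eps)-I(\eps)|$ by $O_P(\eps^{-1}n^{-1/2})$ if $k=1$, and by $O_P(\eps^{-1}n^{-1/k})$ if $k\ge2$ and $n\gtrsim\eps^{-k}$. (At $k=2$, the estimate from \cite{FG} used there carries a further logarithm.) Our goal is to replace these rates by
\[
r_k(n)=\begin{cases}n^{-1/2},&k\le3,\\ n^{-1/2}(\log n)^{3/2},&k=4,\\ (n^{-1}\log n)^{2/k},&k\ge5,\end{cases}
\]
for the same estimator, and under the weaker requirement $\eps\gtrsim r_k(n)$. There are four parts.

A) We prove this rate on compact domains, uniformly over all marginals, for semiconvex payoffs of the form $\sum_if_i(x_i,x_{i+1})$ (Theorem \ref{t.compact}). The dual potentials that arise are diagonals $g(x,x)$ of convex--concave functions. We show that such diagonals have the same entropy exponent as convex functions (Proposition \ref{p.entropy}).

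B) On boxes, we obtain the accuracy in A) from a linear program with $O(n^4)$ variables, whatever $k$ and $d$ are (Corollary \ref{c.lp}).

C) We prove the rate for general path-dependent semiconvex payoffs, when the martingale is not confined and the benchmarks have regular densities (Theorem \ref{t.path}). The proof derives second-order regularity of the empirical dual optimizer by a backward induction over the dates.

D) We show that the exponent $2/k$ is minimax optimal for $k\ge4$, and that the exponent $1/k$ of \cite{ZBG} cannot be improved for Lipschitz payoffs (Theorem \ref{t.lower}). We also show that arbitrary marginals and arbitrary path dependence cannot be allowed together, even for smooth payoffs (Theorem \ref{t.counter}).

The improvement concerns several assets; for $k=1$ the order in $n$ is that of \cite{ZBG}. We do not track the dependence on $d$, which is almost linear in \cite{ZBG}. Our upper and lower bounds differ by powers of $\log n$, and we leave open the analogue of C) on compact domains.

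\subsection{Related literature}

Guo and Ob\l\'oj \cite{GO} approximate MOT by relaxing the martingale constraint. The MOT value is continuous in the marginals on the line \cite{BP,W}, but not in higher dimension \cite{BJ}. For two dates and several assets, Mattesini and Wiesel \cite{MW} recently proved H\"older stability under a quantitative irreducibility condition. Chen, Xu and Zhang \cite{CXZ} proved H\"older stability for an entropic problem with a Wasserstein penalty on the second marginal. Like the bounds of \cite{ZBG}, these estimates involve powers at most one of the Wasserstein distance between marginals. For samples from a density they cannot give a rate faster than $n^{-1/k}$.

In classical optimal transport, the passage from $n^{-1/k}$ to $n^{-2/k}$ is due to Chizat et al.\ \cite{Ch} for the quadratic cost and to Manole and Niles-Weed \cite{MN} for smooth costs. They combine semiconcavity of the potentials with Bronshtein's entropy bound for convex functions \cite{Br}. Part A) follows this scheme, and uses the observation of Hundrieser, Staudt and Munk \cite{HSM} that a $c$-transform does not increase uniform entropy. For the related problem of testing convex order, see \cite{KKRW}.

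The martingale constraint introduces concave envelopes, which destroy semiconvexity, so Bronshtein's theorem does not apply. Our substitute rests on Minty's parametrization of monotone maps \cite{Mi}. Several auxiliary devices are known. Penalizing the drift appears in \cite{MW}. Mean-preserving rounding is the basis of dual quantization \cite{PW} and is used in \cite{ZBG}. Lower bounds by moment matching go back to \cite{LNS}; see \cite{NR,MN} for minimax lower bounds in optimal transport.

\subsection{Organization}

Section \ref{s.compact} states A) and B), Section \ref{s.path} states C), and Section \ref{s.lower} states D). The proofs occupy Sections \ref{s.pdual} to \ref{s.plower}. Supporting results are proved at the end of the section that uses them. Constants $c,C>0$ may change from line to line.

\section{Distributionally Robust MOT: Compact Domains}\label{s.compact}

\subsection{Strong Duality}

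In this subsection $\Omega$ need not be compact, and $f$ is $L$-Lipschitz with $L>0$. For $\gamma\ge0$, a \emph{$\gamma$-hedge} is a tuple of $\gamma$-Lipschitz functions $\beta_i:\Omega_i\to\RR$ such that $\EE_\pi f\le\sum_i\pi_i(\beta_i)$ for all $\pi\in\calM(\Omega)$. Define
\[
\Lambda_\nu(\gamma)=\sup_{\pi\in\calM(\Omega)}\{\EE_\pi f-\gamma D_\nu(\pi)\}.
\]
We use the following variant of \cite[Theorem 1]{ZBG}.

\begin{prop}\label{p.dual}
Let each $\nu_i$ have compact support in $\Omega_i$.

\emph{(a)} Every $\gamma$-hedge satisfies $\Lambda_\nu(\gamma)\le\sum_i\nu_i(\beta_i)$. If $\Lambda_\nu(\gamma)<\infty$, some $\gamma$-hedge gives equality.

\emph{(b)} $I_\nu$ is concave and $I_\nu(\eps)\le\gamma\eps+\Lambda_\nu(\gamma)$. If $\eps>\inf_{\calM(\Omega)}D_\nu$, some $\gamma\ge0$ gives equality.
\end{prop}

This reduces our upper bounds to a one-sided comparison of penalized values. Let $R$ be the $\ell_1$-diameter of the product of the supports of the $\mu_i$.

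\begin{lemma}\label{l.reduce}
Let $\eps>0$, $\lambda\ge0$, $\delta\in(0,1)$ and $\Gamma=L(1+2R/\eps)$.

\emph{(a)} With probability at least $1-\delta/2$, $I_n(\eps)\le I(\eps)+\Gamma R\sqrt{\log(2/\delta)/n}$.

\emph{(b)} If $0\le\eta<\eps$ and
\begin{equation}\label{e.goal}
\Lambda_\mu(\gamma)\le\Lambda_{\hmu}(\gamma)+(L+\lambda+\gamma)\eta\qquad\text{for all }\gamma\ge0,
\end{equation}
then $I_n(\eps)\ge I(\eps)-(L+\lambda+\Gamma)\eta$. In particular, the empirical problem is feasible.
\end{lemma}

\subsection{Sample Complexity}

\begin{assumption}\label{a.domain}
The $\Omega_i$ are compact and convex, and one of the following holds: \emph{(a)} they are all equal; \emph{(b)} they are boxes with $\Omega_i\subseteq\Omega_{i+1}$; \emph{(c)} each $\Omega_i$ lies in the interior of $\Omega_{i+1}$.
\end{assumption}

A box is a product of intervals. Cases (b) and (c) extend Assumptions 3 and 4 of \cite{ZBG} to $\RR^k$.

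\begin{assumption}\label{a.payoff}
$f(x)=\sum_{i<d}f_i(x_i,x_{i+1})$. The functions $f$ and $f_i$ are $L$-Lipschitz, and each $f_i$ is $\lambda$-semiconvex in each of its two arguments separately.
\end{assumption}

The additive form is no restriction when $d=2$. Put $\eta_{n,\delta}=r_k(n)+\sqrt{\log(2/\delta)/n}$.

\begin{theorem}\label{t.compact}
Under Assumptions \ref{a.order}--\ref{a.payoff} there is a constant $C$, depending only on $\Omega$, with the following property. If $n\ge2$, $\delta\in(0,1)$ and $\eps\ge C\eta_{n,\delta}$, then with probability at least $1-\delta$,
\begin{equation}\label{e.main}
|I_n(\eps)-I(\eps)|\le C\Big(L+\lambda+\frac L\eps\Big)\eta_{n,\delta}.
\end{equation}
\end{theorem}

The main ingredient is an entropy bound. For a compact convex $K\subset\RR^k$, let $\calU(K)$ consist of the functions $u(x)=g(x,x)$, where $g:K\times K\to[-1,1]$ is $1$-Lipschitz, convex in its first argument and concave in its second. Let $N(\cdot,t)$ denote the covering number at radius $t$ in the supremum norm.

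\begin{prop}\label{p.entropy}
$\log N(\calU(K),t)\le C_K\,t^{-k/2}\log(2/t)$ for $0<t\le1$.
\end{prop}

\subsection{Linear Programming Reduction}

Suppose the $\Omega_i$ are nested boxes. In each, take a product grid of mesh at most $h$ that contains the vertices and has $O(h^{-k})$ points. Let $I_{n,h}(\eps)$ be the empirical problem restricted to martingales on these grids.

\begin{corollary}\label{c.lp}
Under Assumptions \ref{a.order}, \ref{a.domain}\emph{(b)} and \ref{a.payoff}, Theorem \ref{t.compact} also holds with $I_{n,h}$ in place of $I_n$, where $h=r_k(n)$. Moreover, $I_{n,h}(\eps)$ is the value of a linear program with at most $C(h^{-2k}+nh^{-k})=O(n^4)$ variables.
\end{corollary}

\section{Distributionally Robust MOT: Non-Compact Domains}\label{s.path}

We now let the martingale range over the whole space, as in \cite[Section 3]{ZBG} but without a centering constraint. The payoff may depend on the path in any way.

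\begin{assumption}\label{a.density}
Each $\mu_i$ has a density that lies in $[1/c_0,c_0]$ on a convex body $K_i$ and vanishes elsewhere.
\end{assumption}

\begin{theorem}\label{t.path}
Let $\Omega_i=\RR^k$ for all $i$, let Assumptions \ref{a.order} and \ref{a.density} hold, and let $f:\RR^{kd}\to\RR$ be $L$-Lipschitz and $\lambda$-semiconvex. There is a constant $C$, depending only on $c_0,K_1,\dots,K_d$, such that \eqref{e.main} holds with probability at least $1-\delta$ whenever $n\ge2$, $\delta\in[1/n,1)$ and $\eps\ge C\eta_{n,\delta}$.
\end{theorem}

Neither smoothness of the densities nor strictness of the convex order is needed.

Both theorems extend to intermediate regularity. For $\alpha\in[1,2]$, call a function on Euclidean space \emph{$\alpha$-regular} if it is Lipschitz and, when $\alpha>1$, has an $(\alpha-1)$-H\"older gradient.

\begin{corollary}\label{c.holder}
In Theorem \ref{t.compact} or \ref{t.path}, replace semiconvexity by $\alpha$-regularity of the $f_i$ or of $f$, respectively. Then $I_n(\eps)-I(\eps)=O_P(r_k(n)^{\alpha/2})$ for each $\eps>0$.
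\end{corollary}

\begin{proof}
Mollify the payoff at scale $t$ with an even kernel. This changes it, and hence both values, by $O(t^\alpha)$. It preserves $L$ and gives $\lambda=O(t^{\alpha-2})$. Take $t=r_k(n)^{1/2}$.
\end{proof}

\section{Lower Bounds}\label{s.lower}

Fix $\eps>0$. The next two results hold both when all $\Omega_i=\RR^k$ and when all $\Omega_i$ equal one sufficiently large cube.

\begin{theorem}\label{t.lower}
Let $\alpha\in[1,2]$ and $d=3$. There are a payoff $f_0(x_1,x_2)+g(x_3)$ with $f_0,g$ $\alpha$-regular, a constant $c>0$, and a family of marginals satisfying Assumptions \ref{a.order} and \ref{a.density} with common $c_0$ and $K_i$, such that:

\emph{(a)} For all large $n$ and every estimator $\widehat I$ based on the samples, some member of the family satisfies
\[
\PP\big(|\widehat I-I(\eps)|\ge c\,n^{-\alpha/k}(\log n)^{-7}\big)\ge1/3.
\]

\emph{(b)} If $k>2\alpha$, one fixed member satisfies $\PP(I(\eps)-I_n(\eps)\ge c\,n^{-\alpha/k})\to1$.
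\end{theorem}

Thus, for $k\ge4$ and every $\alpha\in[1,2]$, the exponent $\alpha/k$ in Corollary \ref{c.holder} is minimax optimal in both settings.

\begin{theorem}\label{t.counter}
Let $k\ge5$ and $d=5$. There are a smooth payoff with bounded first and second derivatives and a constant $c>0$ with the following property. For every large $n$, some marginals in convex order, supported in a fixed cube, satisfy
\[
\PP\big(I(\eps)-I_n(\eps)\ge c\,n^{-3/(2k-2)}\big)\ge1/2.
\]
\end{theorem}

Since $3/(2k-2)<2/k$, the additive form cannot be dropped from Theorem \ref{t.compact}. Likewise, Assumption \ref{a.density} cannot be replaced by a bound on the supports in Theorem \ref{t.path}.

\section{Proofs of Proposition \ref{p.dual} and Lemma \ref{l.reduce}}\label{s.pdual}

We use Fan's minimax theorem \cite{Fan} in the following form. If a real function on the product of a compact convex set and a convex set is affine in each variable and continuous in the first, then $\min\sup=\sup\min$.

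\begin{proof}[Proof of Proposition \ref{p.dual}]
(a) The inequality follows from $(\pi_i-\nu_i)(\beta_i)\le\gamma\calW(\pi_i,\nu_i)$. The tuples of $\gamma$-Lipschitz functions vanishing at fixed base points form a convex set, compact for locally uniform convergence. On it, $\sum_i(\nu_i-\pi_i)(\beta_i)$ is continuous by dominated convergence. Kantorovich--Rubinstein duality and Fan's theorem give
\[
\Lambda_\nu(\gamma)=\min_\beta\Big\{\sum_i\nu_i(\beta_i)+\sup_\pi\Big[\EE_\pi f-\sum_i\pi_i(\beta_i)\Big]\Big\}.
\]
Take a minimizer and add the inner supremum to $\beta_1$.

(b) The inequality is immediate. Concavity holds because $\calM(\Omega)$ and $D_\nu$ are convex. On $(\inf D_\nu,\infty)$ the function $I_\nu$ is finite and nondecreasing, so it has a supergradient $\gamma\ge0$ at $\eps$. Then $\EE_\pi f\le I_\nu(D_\nu(\pi))\le I_\nu(\eps)+\gamma(D_\nu(\pi)-\eps)$ for all $\pi$, which gives equality.
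\end{proof}

\begin{proof}[Proof of Lemma \ref{l.reduce}]
Fix $x^0$ in the product of the supports. For $\nu\in\{\mu,\hmu\}$,
\begin{equation}\label{e.growth}
|\EE_\pi f-f(x^0)|\le L(R+D_\nu(\pi)).
\end{equation}
Hence $I(\eps)-I(0)\le\Gamma\eps$, and by concavity
\begin{equation}\label{e.concave}
I(\eps-\eta)\ge I(\eps)-\Gamma\eta\qquad(0\le\eta\le\eps).
\end{equation}

(a) Choose $\gamma$ and $\beta$ optimal for $(\mu,\eps)$ in Proposition \ref{p.dual}. Since $\Lambda_\mu(\gamma)\ge I(0)$, we have $\gamma\le\Gamma$. Also $I_n(\eps)-I(\eps)\le\sum_i(\hmu_i-\mu_i)(\beta_i)$. Apply Hoeffding's inequality.

(b) Let $\eps_0=\inf D_{\hmu}$. For $\gamma\ge L$, \eqref{e.goal} and \eqref{e.growth} give
\[
I(0)\le f(x^0)+LR-(\gamma-L)\eps_0+(L+\lambda+\gamma)\eta.
\]
Letting $\gamma\to\infty$ shows $\eps_0\le\eta<\eps$. So for some $\gamma$,
\[
I_n(\eps)=\gamma\eps+\Lambda_{\hmu}(\gamma)\ge\gamma(\eps-\eta)+\Lambda_\mu(\gamma)-(L+\lambda)\eta\ge I(\eps-\eta)-(L+\lambda)\eta.
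\]
Now use \eqref{e.concave}.
\end{proof}

\section{Proof of Theorem \ref{t.compact}}\label{s.pcompact}

The geometry of the domains enters through the next lemma.

\begin{lemma}\label{l.repair}
Under Assumption \ref{a.domain} there is $\kappa=\kappa(\Omega)$ such that, for every process $X$ in $\Omega$, some martingale $Y$ in $\Omega$ on the same probability space satisfies
\[
\EE\|X-Y\|\le\kappa\sum_{i<d}\EE\|m_i-X_i\|,\qquad m_i=\EE[X_{i+1}\mid X_1,\dots,X_i].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.compact}]
Fix $\gamma$ with $\Lambda_{\hmu}(\gamma)<\infty$ and a $\gamma$-hedge with $\sum_i\hmu_i(\beta_i)=\Lambda_{\hmu}(\gamma)$. Put $M=L+\lambda+\gamma$ and $H=\kappa(L+\gamma)$. We construct a smaller hedge that belongs to a class of low entropy.

\emph{Step 1: dynamic programming.} Set $g_d=0$ and $V_d=0$. For $i=d-1,\dots,1$ and $x,z\in\Omega_i$, define
\[
g_i(x,z)=\min_{h\in[-H,H]^k}\ \max_{y\in\Omega_{i+1}}\big\{f_i(x,y)+V_{i+1}(y)-\beta_{i+1}(y)-h\cdot(y-z)\big\},\qquad V_i(x)=g_i(x,x).
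\]
The function $g_i$ is concave and $H$-Lipschitz in $z$, and $L$-Lipschitz in $x$. After adding $\frac\lambda2|x|^2$, the inner maximum is jointly convex in $(x,h)$. Partial minimization preserves convexity, so $g_i$ is $\lambda$-semiconvex in $x$.

We claim that $V_1\le\beta_1$. By Fan's theorem,
\[
V_i(x)=\sup_p\big\{p\big(f_i(x,\cdot)+V_{i+1}-\beta_{i+1}\big)-H\|\bar p-x\|\big\},
\]
where $p$ ranges over finitely supported laws on $\Omega_{i+1}$ and $\bar p$ is the mean of $p$. Given $x\in\Omega_1$ and $t>0$, choose a nearly optimal $p$ at each step. This produces a finitely valued Markov chain with $X_1=x$ and
\[
V_1(x)-\beta_1(x)\le t+\EE\Big[f(X)-\sum_i\beta_i(X_i)\Big]-H\sum_{i<d}\EE\|m_i-X_i\|.
\]
The function in brackets is $(L+\gamma)$-Lipschitz. With $Y$ from Lemma \ref{l.repair}, the right side is therefore at most $t+\EE[f(Y)-\sum_i\beta_i(Y_i)]\le t$. This proves the claim.

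\emph{Step 2: a smaller hedge.} Let $h_i(x)$ attain the minimum defining $g_i(x,x)$. Set $\psi_1=0$ and
\[
\psi_{i+1}(y)=\sup_{x\in\Omega_i}\{f_i(x,y)-V_i(x)-h_i(x)\cdot(y-x)\}\le\beta_{i+1}(y)-V_{i+1}(y).
\]
Each $\psi_i$ is $\lambda$-semiconvex and $(L+H)$-Lipschitz, and $u_i:=V_i+\psi_i\le\beta_i$ for all $i$. Moreover,
\[
f_i(x,y)\le V_i(x)+\psi_{i+1}(y)+h_i(x)\cdot(y-x).
\]
For $\pi\in\calM(\Omega)$, integrate this in $y$ against the law of $X_{i+1}$ given $X_i=x$, which removes the last term. Integrating in $x$ and summing over $i$ gives $\EE_\pi f\le\sum_i\pi_i(u_i)$.

Let $T_su(x)=\max_{y\in\Omega_i}\{u(y)-s\|x-y\|\}$, the least $s$-Lipschitz majorant of $u$. Then $u_i\le T_\gamma u_i\le\beta_i$, so $(T_\gamma u_i)_i$ is a $\gamma$-hedge. Consequently,
\begin{equation}\label{e.compare}
\Lambda_\mu(\gamma)\le\Lambda_{\hmu}(\gamma)+\sum_i(\mu_i-\hmu_i)(T_\gamma u_i).
\end{equation}

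\emph{Step 3: chaining.} The function $u_i$ is the diagonal of
\[
g_i(x,z)+\psi_i(x)+\lambda(|x|^2-|z|^2),
\]
which is convex--concave and $CM$-Lipschitz. So, up to an additive constant, $T_\gamma u_i$ belongs to $CM\calB_i$, where
\[
\calB_i=\{T_su:\ u\in\calU(\Omega_i),\ 0\le s\le1\}.
\]
This class is bounded by $1$ and depends only on $\Omega_i$. The map $(s,u)\mapsto T_su$ is Lipschitz for the supremum norm, so $\calB_i$ also satisfies the bound of Proposition \ref{p.entropy}. Put $Z_i=\sup_{b\in\calB_i}(\mu_i-\hmu_i)(b)$. Symmetrization and Dudley's entropy bound \cite[Chapter 5]{Wa} give
\[
\EE Z_i\le C\inf_{0<t_0\le1}\Big\{t_0+n^{-1/2}\int_{t_0}^1t^{-k/4}\sqrt{\log(2/t)}\,dt\Big\}\le Cr_k(n).
\]
By the bounded differences inequality, $\sum_iZ_i\le C\eta_{n,\delta}$ with probability at least $1-\delta/2$. On this event, \eqref{e.compare} gives \eqref{e.goal} with $\eta=C\eta_{n,\delta}$. Lemma \ref{l.reduce} completes the proof.
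\end{proof}

\subsection{Proofs of Supporting Results and of Corollary \ref{c.lp}}

\begin{proof}[Proof of Proposition \ref{p.entropy}]
Let $u(x)=g(x,x)$ and $Q=[-1,1]^k$. For $x\in K$, define
\begin{align*}
\partial_1(x)&=\{a\in Q:\ g(y,x)\ge u(x)+a\cdot(y-x)\text{ for all }y\in K\},\\
\partial_2(x)&=\{b\in Q:\ g(x,y)\le u(x)+b\cdot(y-x)\text{ for all }y\in K\}.
\end{align*}
These sets are nonempty, since a convex $1$-Lipschitz function on $K$ extends to one on $\RR^k$. They are convex, and both correspondences have closed graphs. Bounding $g(x,y)$ from both sides gives
\begin{equation}\label{e.two}
u(y)\le u(x)+(a+b)\cdot(y-x)\qquad\text{for }a\in\partial_1(y),\ b\in\partial_2(x).
\end{equation}

Let $r=\sqrt t$, and let $w_1,\dots,w_m$ be a Euclidean $r$-net of $K+2Q$ with $m\le Cr^{-k}$. For each $j$, apply Kakutani's fixed point theorem on $K\times Q\times Q$ to
\[
(x,a,b)\mapsto\{\operatorname{proj}_K(w_j-a+b)\}\times\partial_1(x)\times\partial_2(x).
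\]
We obtain $x_j\in K$, $a_j\in\partial_1(x_j)$ and $b_j\in\partial_2(x_j)$ with
\begin{equation}\label{e.proj}
(w_j-a_j+b_j-x_j)\cdot(y-x_j)\le0\qquad\text{for all }y\in K.
\end{equation}
Define
\[
U(y)=\max_{a\in Q}\ \min_{j\le m}\ \{u(x_j)+(a+b_j)\cdot(y-x_j)\}.
\]
Taking $a\in\partial_1(y)$ and using \eqref{e.two} shows $U\ge u$. Conversely, fix $y\in K$, any $a\in Q$, and $b\in\partial_2(y)$. Choose $j$ with $|y+a-b-w_j|\le r$. By \eqref{e.two}, $u(x_j)-u(y)\le(a_j+b)\cdot(x_j-y)$. Together with \eqref{e.proj}, this gives
\begin{align*}
u(x_j)+(a+b_j)\cdot(y-x_j)-u(y)&\le(a-b-a_j+b_j)\cdot(y-x_j)\\
&\le(y+a-b-w_j)\cdot(y-x_j)-|y-x_j|^2\le r^2/4.
\end{align*}
Thus $u\le U\le u+t/4$.

The function $U$ is determined by the $m(2k+1)$ bounded coordinates of $(x_j,u(x_j),b_j)_j$. Rounding them to multiples of $ct$ changes $U$ by at most $t/4$ and leaves at most $(C/t)^{m(2k+1)}$ possibilities.
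\end{proof}

\begin{proof}[Proof of Lemma \ref{l.repair}]
In case (a), take $Y_i=\EE[X_d\mid X_1,\dots,X_i]$ and $\kappa=d$. In the other cases, set $Y_1=X_1$. It suffices to construct successively an adapted $Y_{i+1}\in\Omega_{i+1}$ with conditional mean $Y_i$ and $\EE\|Y_{i+1}-X_{i+1}\|\le C\,\EE\|Y_i-m_i\|$, and then to iterate the triangle inequality.

In case (b), work in one coordinate, in which $\Omega_{i+1}$ is $[a,b]$. If $Y_i>m_i$, set
\[
Y_{i+1}=X_{i+1}+\frac{Y_i-m_i}{b-m_i}(b-X_{i+1}).
\]
If $Y_i<m_i$, use $a$ in place of $b$. If $Y_i=m_i$, set $Y_{i+1}=X_{i+1}$. This works with $C=1$.

In case (c), choose $\tau>0$ with $B(x,\tau)\subseteq\Omega_{i+1}$ for all $x\in\Omega_i$. With $e=Y_i-m_i$, set
\[
Y_{i+1}=\frac{\tau X_{i+1}+|e|Y_i+\tau e}{\tau+|e|}.
\]
Its conditional mean is $Y_i$. For $e\ne0$ it is a convex combination of $X_{i+1}$ and $Y_i+\tau e/|e|\in\Omega_{i+1}$, with weight at most $|e|/\tau$ on the latter.
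\end{proof}

\begin{proof}[Proof of Corollary \ref{c.lp}]
Given a martingale $X$, run the construction of case (b), but round each $Y_i$ randomly to the vertices of its grid cell, preserving its mean, before continuing. The result is a martingale on the grids with $\EE\|Y_i-X_i\|\le ikh$. Hence
\[
I_n(\eps-kd^2h)-Lkd^2h\le I_{n,h}(\eps)\le I_n(\eps).
\]
Apply Theorem \ref{t.compact} at both radii and use \eqref{e.concave}.

By Assumption \ref{a.payoff}, the objective depends only on the laws of the pairs $(X_i,X_{i+1})$. Any consistent martingale laws for these pairs concatenate to a Markov martingale. We may therefore take as variables these pair laws and a coupling of each $\pi_i$ with $\hmu_i$. The objective and all constraints are linear in them.
\end{proof}

\section{Proof of Theorem \ref{t.path}}\label{s.ppath}

Since $|D_\mu-D_{\hmu}|\le R$, inequality \eqref{e.goal} always holds with $\eta=R$. We may therefore assume that $n$ is large. Choose $\rho=2^{-J}$ with $C_1\le n\rho^k/\log n\le2^kC_1$, and tile $\RR^k$ by half-open cubes of side $\rho$, called \emph{cells}. If $C_1$ is large enough, Chernoff's bound shows that with probability at least $1-1/(4n)$, for all $i$ and all cells $Q$,
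\begin{equation}\label{e.cells}
\hmu_i(Q)\le2c_0\rho^k,\qquad\text{and}\qquad\hmu_i(Q)\ge\rho^k/(2c_0)\ \text{ if }Q\subseteq K_i.
\end{equation}
On this event, the points within distance $O(\rho)$ of $\partial K_i$ form a set whose Lebesgue, $\mu_i$- and $\hmu_i$-measures are all $O(\rho)$. We call such a set a \emph{boundary layer}.

A \emph{net} is a set $T$ with exactly one point in each cell. Put $\sigma=2\sqrt k\rho$. For every $y$, the set $T\cap B(y,\sigma)$ meets all $2^k$ closed orthants with vertex $y$, so its convex hull contains $y$. Let $P(y,\cdot)$ be a law on $T\cap B(y,\sigma)$ with mean $y$. Choosing the weights of least Euclidean norm makes $P$ measurable.

For a $1$-Lipschitz $\beta:\RR^k\to\RR$ and $s>0$, define $u(y)=\int\beta\,dP(y,\cdot)$ and
\begin{align*}
\theta^s(x)&=\beta(x)-\min\{p(\beta):\ p\text{ a law on }B(x,s)\text{ with mean }x\},\\
e^s(x)&=\min_{\ell\text{ affine}}\ \max_{T\cap B(x,s)}|\beta-\ell|.
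\end{align*}
Thus $\theta^s$ measures the local failure of convexity, and $e^s$ the local failure of affinity on the net. Both lie in $[0,\sqrt ks]$, and $|u-\beta|\le C\rho$. If $\ell$ is optimal for $e^s(x)$, then
\begin{equation}\label{e.affine}
|p(\beta)-\ell(\bar p)|\le e^s(x)\qquad\text{for every law $p$ on $T\cap B(x,s)$, with mean $\bar p$}.
\end{equation}

The first lemma below says that a Lipschitz function which is almost convex at the sample points is almost affine at small scales, on average. The second converts this into a sampling bound. In both, $i$ is fixed and $s=a\sigma$ with $a\ge2$. Constants may depend on $a$.

\begin{lemma}\label{l.flat}
There is $A=A(k)\ge24$ with the following property. If \eqref{e.cells} holds and $\beta$ is $1$-Lipschitz, then some net satisfies
\[
(\mu_i+\hmu_i)(e^s)\le C\Theta\quad\text{and}\quad\hmu_i(u-\beta)\le C\Theta,\qquad\text{where }\Theta=\rho^2+\hmu_i(\theta^{As}).
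\]
\end{lemma}

\begin{lemma}\label{l.smooth}
Let $\delta\in[1/n,1)$. Outside an event of probability $\delta/(4d)$, if \eqref{e.cells} holds, then every $1$-Lipschitz $\beta$ and every net satisfy
\[
|(\mu_i-\hmu_i)(u)|\le C\big(1+\rho^{-2}(\mu_i+\hmu_i)(e^s)\big)\eta_{n,\delta}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.path}]
Set $s_1=2d\sigma$ and $s_{i+1}=As_i+d\sigma$. Work on the event where \eqref{e.cells} holds and, for each $i$, the conclusion of Lemma \ref{l.smooth} holds with $s=s_i$. It has probability at least $1-\delta/2$. By Lemma \ref{l.reduce}, it suffices to prove \eqref{e.goal} there with $\eta=C\eta_{n,\delta}$.

Fix $\gamma$ with $\Lambda_{\hmu}(\gamma)<\infty$. By homogeneity, assume $L+\lambda+\gamma=1$. Take a $\gamma$-hedge with $\sum_i\hmu_i(\beta_i)=\Lambda_{\hmu}(\gamma)$. Apply Lemma \ref{l.flat} to $\beta_i$ with $s=s_i$, and denote the resulting objects by $T_i$, $P_i$, $u_i$, $e_i=e^{s_i}$, $\theta_i=\theta^{As_i}$ and $\Theta_i$.

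\emph{Step 1: shifting a martingale.} Let $\nu\in\{\mu,\hmu\}$ and $Y\sim\pi\in\calM(\Omega)$. Given $Y$, draw $X_1,\dots,X_d$ independently, each $X_j$ from a law depending only on $Y_j$, so that $(Y_j,X_j)$ is an optimal coupling of $\pi_j$ and $\nu_j$. A \emph{shift} is a bounded sequence $\xi_0=0,\xi_1,\dots,\xi_d$ in which $\xi_j$ is drawn, with fresh randomness, from a law that depends only on $(X_j,\xi_{j-1})$ and has mean $\xi_{j-1}$.

Both $Y$ and $\xi$ are martingales in the filtration generated by $(Y_j,X_j,\xi_j)_j$, and $\EE[\xi\mid X,Y]=0$. Semiconvexity and the hedging property give
\[
\EE f(Y)-\tfrac\lambda2\EE|\xi|^2\le\EE f(Y+\xi)\le\sum_j\EE\beta_j(Y_j+\xi_j).
\]
Since $\beta_j$ is $\gamma$-Lipschitz, it follows that
\begin{equation}\label{e.shift}
\EE_\pi f-\gamma D_\nu(\pi)\le\sum_j\EE\beta_j(X_j+\xi_j)+\EE|\xi|^2.
\end{equation}
Say that the shift \emph{rounds at date $j$} if $X_j+\xi_j$ is drawn from $P_j(X_j+\xi_{j-1},\cdot)$. If it does, and $|\xi_j|\le s_j$, then the law of $X_j+\xi_j$ given $X_j=x$ lives on $T_j\cap B(x,s_j)$ and has mean $x$. The same is true of $P_j(x,\cdot)$. So by \eqref{e.affine},
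\begin{equation}\label{e.round}
\EE\beta_j(X_j+\xi_j)\le\nu_j(u_j+2e_j).
\end{equation}

\emph{Step 2: backward induction.} Take $\nu=\hmu$ and $\pi$ optimal for $\Lambda_{\hmu}(\gamma)$ up to $\rho^2$. Fix $i$, and use the following shift. Before date $i$ it is zero. At date $i$, draw $X_i+\xi_i$ from a minimizer in the definition of $\theta_i(X_i)$. At all later dates, round. Then $|\xi_j|\le As_i+d\sigma\le s_j$ for $j>i$. By \eqref{e.shift} and \eqref{e.round},
\[
\sum_j\hmu_j(\beta_j)\le\sum_{j\le i}\hmu_j(\beta_j)-\hmu_i(\theta_i)+\sum_{j>i}\hmu_j(u_j+2e_j)+C\rho^2.
\]
Lemma \ref{l.flat} now gives $\Theta_i\le C\rho^2+C\sum_{j>i}\Theta_j$. Starting from $i=d$, we obtain $\Theta_i\le C\rho^2$ for all $i$. Hence
\begin{equation}\label{e.regular}
(\mu_i+\hmu_i)(e_i)\le C\rho^2,\qquad\hmu_i(u_i)\le\hmu_i(\beta_i)+C\rho^2.
\end{equation}

\emph{Step 3: comparison.} Take $\nu=\mu$, any $\pi$, and the shift that rounds at every date. Then $|\xi_j|\le d\sigma\le s_j$. By \eqref{e.shift}--\eqref{e.regular},
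\[
\Lambda_\mu(\gamma)\le\sum_j\mu_j(u_j)+C\rho^2\le\Lambda_{\hmu}(\gamma)+\sum_j(\mu_j-\hmu_j)(u_j)+C\rho^2.
\]
Lemma \ref{l.smooth}, \eqref{e.regular} and the inequality $\rho^2\le Cr_k(n)$ bound the last two terms by $C\eta_{n,\delta}$.
\end{proof}

\subsection{Proofs of the Lemmas Supporting Theorem \ref{t.path}}

We drop the index $i$ from $\mu_i$, $\hmu_i$ and $K_i$.

\begin{proof}[Proof of Lemma \ref{l.flat}]
Let $c_k\in(0,1)$ be the average over $B(0,1)$ of the positive part of the first coordinate. Put $A=24/c_k$, $S=As/4$ and $\theta=\theta^{As}$. In each cell $Q\subseteq K$, choose a sample point $z$ minimizing $\theta$. In every other cell choose the center. This defines $T$.

For $Q\subseteq K$, \eqref{e.cells} gives $\rho^k\theta(z)\le2c_0\int_Q\theta\,d\hmu$. The other cells within distance $2S$ of $K$ lie in a boundary layer, and $\theta\le C\rho$. So $\bar\theta(x)=\max_{T\cap B(x,2S)}\theta$ satisfies
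\begin{equation}\label{e.theta}
\int_K\bar\theta\,dx+\hmu(\bar\theta)\le C\sum_{z\in T,\ \dist(z,K)\le2S}\rho^k\theta(z)\le C\Theta.
\end{equation}

Let $\bar u(x)$ be the average of $u$ over $B(x,S)$. We claim that
\begin{equation}\label{e.pointwise}
e^{2s}(x)\le\bar u(x)-u(x)+2\bar\theta(x).
\end{equation}
For $z\in T$, the convex envelope of the restriction of $\beta$ to $B(z,4S)$ has a supporting affine function $\ell_z$ at $z$. Thus $\ell_z\le\beta$ on that ball and $\ell_z(z)=\beta(z)-\theta(z)$. The convex function $F=\max\{\ell_z:z\in T\cap B(x,2S)\}$ then satisfies
\[
F\le\beta\le F+\bar\theta(x)\qquad\text{on }T\cap B(x,2S).
\]
Subtracting an affine function from $\beta$ and $F$ does not affect \eqref{e.pointwise}, so assume $F\ge0=F(x)$. Let $m$ be the maximum of $F$ on $B(x,2s)$, attained at $y_0$. Then
\[
e^{2s}(x)\le m+\bar\theta(x),\qquad u(x)\le m+\bar\theta(x).
\]
A subgradient $q$ of $F$ at $y_0$ satisfies $m\le2s|q|$, and $F(y)\ge(q\cdot(y-x))_+-2s|q|$ for all $y$. By Jensen's inequality, $u\ge F$ on $B(x,S)$. Therefore
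\[
\bar u(x)\ge(c_kS-2s)|q|=4s|q|\ge2m.
\]
These three bounds prove \eqref{e.pointwise}.

Write $\int_K(\bar u-u)\,dx$ as a double integral of $u(y)-u(x)$ over $x\in K$, $|y-x|\le S$. The pairs with $y\in K$ cancel by symmetry. For the remaining pairs, $x$ is in a boundary layer and $|u(y)-u(x)|\le C\rho$. The integral is thus $O(\rho^2)$. Now \eqref{e.theta} and \eqref{e.pointwise} give $\int_Ke^{2s}\,dx\le C\Theta$, which bounds $\mu(e^s)$. For $x,y$ in one cell we have $e^s(x)\le e^{2s}(y)$. So, by \eqref{e.cells}, the cells inside $K$ contribute at most $C\Theta$ to $\hmu(e^s)$. The other cells contribute $O(\rho^2)$.

Finally, fix $x$ and let $z$ be the point of $T$ in its cell. The law $\frac12\delta_x+\frac12P(2z-x,\cdot)$ has mean $z$ and lives on $B(z,2\sigma)$. Hence
\[
\beta(x)\ge2\beta(z)-u(2z-x)-2\theta(z).
\]
The law $P(2z-x,\cdot)$ lives on $T\cap B(x,2\sigma)$. With $\ell$ optimal for $e^s(x)$, \eqref{e.affine} therefore gives $\beta(x)\ge\ell(x)-3e^s(x)-2\theta(z)$ and $u(x)\le\ell(x)+e^s(x)$. So $u-\beta\le4e^s+2\bar\theta$, and we integrate against $\hmu$.
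\end{proof}

\begin{proof}[Proof of Lemma \ref{l.smooth}]
Put $E=1+\rho^{-2}(\mu+\hmu)(e^s)$, and subtract a constant so that $\beta$ vanishes somewhere in $K$. Let $\varphi$ be a smooth radial probability density supported in $B(0,1)$. For any kernel write $\varphi_r=r^{-k}\varphi(\cdot/r)$. Set $v=u*\varphi_\rho$.

By \eqref{e.affine}, $u$ is within $e^s(x)$ of an affine function on $B(x,2\rho)$. Hence $|\nabla^2v|\le C\rho^{-2}e^s$. Since $|u-\beta|\le C\rho$, also $|\nabla v|\le C$. A bounded convex domain has a single extension operator that is bounded on every Sobolev space $W^{m,p}$, $1\le p\le\infty$ \cite[Chapter VI, Theorem 5]{St}. So $v|_K$ has a $C$-Lipschitz extension $\tilde v$ with $\|\tilde v\|_{W^{2,1}(\RR^k)}\le CE$.

Let $w=\tilde v*\varphi_\rho$. If $B(x,\rho)\subseteq K$, then $w(x)=u*\varphi_\rho*\varphi_\rho(x)$, so $|w-u|(x)\le2e^s(x)$. The rest of $K$ is a boundary layer, where $|w-u|\le C\rho$. Thus
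\[
(\mu+\hmu)(|w-u|)\le CE\rho^2\le CE\eta_{n,\delta}.
\]

The function $\varphi_{1/2}-\varphi$ is radial with zero integral. By Newton's theorem it equals $\Delta\psi$ for a radial $\psi\in C_c^\infty$. Scaling and telescoping give $w=\tilde v*\varphi+\sum_{l=0}^{J-1}4^{-l}(\Delta\tilde v)*\psi_{2^{-l}}$. Hence $|(\mu-\hmu)(w)|\le CEZ$, where
\[
Z=\|\varphi*(\hmu-\mu)\|_\infty+\sum_{l=0}^{J-1}4^{-l}\|\psi_{2^{-l}}*(\hmu-\mu)\|_\infty
\]
depends only on the sample.

To bound $Z$ we use Bernstein's inequality in Hilbert space \cite{Pi}. It states that the average of $n$ independent centered vectors, with norms at most $b$ and second moments at most $V$, has norm at most $C(\sqrt{Vt/n}+bt/n)$ with probability at least $1-2e^{-t}$.

Fix a dyadic $r\in[\rho,1]$. For $X\sim\mu$, the random function $y\mapsto\psi(y-X/r)$ vanishes outside a fixed union of $Cr^{-k}$ unit cubes. On each of them, its $W^{k,2}$ norm is at most $C$ and is nonzero with probability at most $Cr^k$. This Hilbert norm controls the supremum norm. Apply Bernstein's inequality with $t=C\log(2/(r\delta))$, noting that $t\le C\log n\le Cnr^k$. A union bound over cubes and scales shows that, outside an event of probability $\delta/(4d)$,
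\[
\|\psi_r*(\hmu-\mu)\|_\infty\le C\sqrt{\frac{\log(2/(r\delta))}{nr^k}}\qquad\text{for all dyadic }r\in[\rho,1],
\]
and likewise for $\varphi$. Therefore
\[
Z\le Cn^{-1/2}\sum_{l=0}^J2^{l(k/2-2)}\sqrt{l+\log(2/\delta)}\le C\eta_{n,\delta}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{t.lower} and \ref{t.counter}}\label{s.plower}

Both constructions use the last date to absorb the budget $\eps$. Call a centered law $\nu$ with invertible covariance $\Sigma$ \emph{$a$-wide} if $|x\cdot\Sigma^{-1}y|\le1$ for all $x\in[-a,a]^k$ and all $y$ in its support. Then $(1+x\cdot\Sigma^{-1}y)\nu(dy)$ is a martingale kernel that takes every centered law on $[-a,a]^k$ to $\nu$; this tilt appears in \cite[Example 1.2]{MW}.

Let $g$ be a smooth $1$-Lipschitz function of the first coordinate $x^{(1)}$, equal to $|x^{(1)}|$ when $|x^{(1)}|\ge1$. Let $\mu_d$ be uniform on a large centered cube. Move its points with $|x^{(1)}|\ge1$ outward in the first coordinate by a common distance, at total cost $\eps$. This raises the mean of $g$ by $\eps$. Given $a$, both $\mu_d$ and the moved law are $a$-wide if the cube is large enough.

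We take $f=f_0(x_1,\dots,x_{d-1})+g(x_d)$ with $f_0\le0$. If $(\beta_i)_{i<d}$ is a $1$-hedge for $f_0$, then adjoining $g$ gives a $1$-hedge for $f$. So for all $\nu$,
\begin{equation}\label{e.cert}
I_\nu(\eps)\le\eps+\nu_d(g)+\sum_{i<d}\nu_i(\beta_i).
\end{equation}
Suppose that $f_0$ vanishes along some centered martingale in $[-a,a]^k$ with marginals $\mu_1,\dots,\mu_{d-1}$. Continuing that martingale to the moved law, and using \eqref{e.cert} with $\beta_i=0$, we get
\begin{equation}\label{e.exact}
I(\eps)=\eps+\mu_d(g).
\end{equation}

\subsection{Proof of Theorem \ref{t.lower}}

\begin{proof}
Let $K_0=[-\frac12,\frac12]^k$, $K_1=[-2,2]^k$ and $K_2=[-b,b]^k$. Let $\mu_2$ be uniform on $K_2$, with density $q$, and put $q'=(1-q)/(4^k-1)$. Take $b$ so large that $q'\ge2q$ and the uniform laws on $K_2$ and on $K_2\setminus K_1$ are $2$-wide. Define $\mu_3$ as above with $a=b$.

Let $\chi\ge0$ be smooth, supported in $K_1$, and equal to $1$ on $K_0$. Let $h(z)=|z|^\alpha$ on $B(0,1)$, extended to be smooth away from $0$, at least $1$ outside this ball, and constant far away. The payoff is $f_0(x,y)=-\chi(y)h(y-x)$.

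Divide $K_0$ into cubes $Q$ of side $r=1/\lceil(2n)^{1/k}\rceil$, and let $e$ be the first basis vector. For $t_Q\in[-2,1]$, let $\mu_1$ have density
\[
p_t=q1_{K_0}+q'1_{K_1\setminus K_0}-\frac q4\sum_Qt_Q\Big(1_Q-\frac121_{Q+e}-\frac121_{Q-e}\Big).
\]
These laws are centered, and $3q/4\le p_t\le1$ on $K_1$. As $n$ and $t$ vary, we obtain a family satisfying Assumptions \ref{a.order} and \ref{a.density}. If all $t_Q\le0$, then $p_t\ge q$ on $K_1$. We can then leave the mass $q1_{K_1}$ in place and send the rest to $K_2\setminus K_1$ by a martingale kernel, so \eqref{e.exact} holds.

Let $U$ be the union of the interiors of some of the cubes, let $D$ be the Euclidean distance to $U^c$, and let $0<\ell\le r/8$. Put
\[
\beta_1=\ell^\alpha\min\{D/\ell,1\},\qquad\beta_2=-\ell^\alpha\min\{(D/\ell-1)_+,1\}.
\]
If $\beta_1(x)+\beta_2(y)<0$, then $D(y)>D(x)+\ell$. In that case $y\in K_0$ and $|y-x|>\ell$, so $f_0(x,y)\le-\ell^\alpha$. Hence $(\beta_1,\beta_2)$ is a $1$-hedge for $f_0$, and \eqref{e.cert} gives
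\begin{equation}\label{e.loss}
I_\nu(\eps)\le\eps+\nu_3(g)-\ell^\alpha\big[\nu_2(D\ge2\ell)-\nu_1(U)\big].
\end{equation}

(b) Take $t=0$ and $\ell=r/8$. Build $U$ from the cubes whose interiors contain no sample from $\mu_1$. At least half of the cubes qualify, so $\mu_2(D\ge2\ell)\ge q2^{-k-1}$, while $\hmu_1(U)=0$. By independence, $\hmu_2(D\ge2\ell)\ge q2^{-k-2}$ with probability tending to one. Also $(\hmu_3-\mu_3)(g)=O_P(n^{-1/2})$, which is negligible when $k>2\alpha$. Compare \eqref{e.loss} for $\nu=\hmu$ with \eqref{e.exact}.

(a) Let $m=\lceil\log_2n\rceil$, and let the $j_Q$ be independent and uniform on $\{0,\dots,2m-1\}$. Consider the two priors
\[
t_Q=\cos\frac{\pi(j_Q+1/2)}m-\cos\frac\pi{2m}\qquad\text{and}\qquad t_Q=\cos\frac{\pi j_Q}m-\cos\frac\pi{2m}.
\]
Their moments agree up to order $2m-1$, because $2m$ equally spaced points on the circle integrate trigonometric polynomials of lower degree exactly.

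The likelihood of the sample from $\mu_1$ is a polynomial in the $t_Q$. Its degree in $t_Q$ is at most the number $N_Q$ of samples in $Q\cup(Q+e)\cup(Q-e)$. So the two mixture densities agree on $\{\max_QN_Q<2m\}$. Each such union has mass $(q+2q')r^k\le1/(2n)$, whatever $t$ is. The total variation distance between the two laws of the data is therefore at most $r^{-k}2^{-2m}$, which tends to zero.

Under the first prior, all $t_Q\le0$ and \eqref{e.exact} holds. Under the second, with probability tending to one, a fraction at least $1/(4m)$ of the cubes have $t_Q=\tau:=1-\cos\frac\pi{2m}$. Build $U$ from these cubes and take $\ell=\tau r/(32k)$. Each contributes
\[
qr^k\big[(1-4\ell/r)^k-(1-\tau/4)\big]\ge qr^k\tau/8
\]
to the bracket in \eqref{e.loss} with $\nu=\mu$. Since $\tau\ge cm^{-2}$, the value $I(\eps)$ lies below \eqref{e.exact} by at least $cr^\alpha m^{-7}$. No test separates the two priors with total error below $1-o(1)$. Hence, under one of them, any estimator errs by at least half this gap with probability at least $1/2-o(1)$.
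\end{proof}

\subsection{Proof of Theorem \ref{t.counter}}

\begin{proof}
Write points of $\RR^k$ as $x=(x',x'')\in\RR^{k-1}\times\RR$. Let $\chi\ge0$ be smooth and compactly supported on $\RR^{4k}$, and equal to $1$ on $[-1,1]^{4k}$. Put
\[
F(x)=x_4'-x_2'-x_4''(x_2'-x_1'),\qquad f_0=-\chi|F|^2.
\]

\emph{The marginals.} Let $G=s\ZZ^{k-1}\cap[-\frac18,\frac18]^{k-1}$, where $1/s$ is the least positive integer for which $(\#G)^2\ge8n$. Then $s\ge cn^{-1/(2k-2)}$. Take independent random variables $v,w$ uniform on $G$, $\zeta$ uniform on $\{\pm1\}$, and $\iota$ Bernoulli with mean $s$. The sequence
\[
(v,0),\qquad(v+w,0),\qquad(v+w,0)+s\zeta(w,1),\qquad(v+w,0)+\iota\zeta(w,1)
\]
is a centered martingale in $[-1,1]^k$ along which $F=0$. Let $\mu_1,\dots,\mu_4$ be its marginals and $S_1,\dots,S_4$ their supports. Define $\mu_5$ as above with $a=1$. Then \eqref{e.exact} holds.

For $(x_1,x_2)\in S_1\times S_2$, put $z^\pm(x_1,x_2)=x_2\pm s(x_2'-x_1',1)$. These points lie in $s^2\ZZ^k$. They are all distinct, because $x_2'$ is the unique point of $s\ZZ^{k-1}$ nearest to $(z^\pm)'$. So for any signs $\omega(x_1,x_2)\in\{\pm1\}$, there is a $2s^{-2}$-Lipschitz function $\phi$ with $\phi(z^\pm)=\pm\omega$.

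\emph{A hedge.} Let $(X_1,\dots,X_4)$ be any martingale. Let $\tilde X_i$ be a point of $S_i$ nearest to $X_i$ in $\ell_1$, with ties broken by a fixed rule. Put
\[
\Delta=\sum_{i\le4}\|X_i-\tilde X_i\|,\qquad\calC=\EE[\Delta-f_0(X)].
\]
Since $F(\tilde X)\in s\ZZ^{k-1}$, we have $s|F(\tilde X)|\le|F(\tilde X)|^2=-f_0(\tilde X)$. As $f_0$ is Lipschitz, $\EE|F(\tilde X)|\le C\calC/s$.

The affine map $\Psi(y)=y'-\tilde X_2'-y''(\tilde X_2'-\tilde X_1')$ is known at date $2$, has bounded slope, and satisfies $\Psi(\tilde X_4)=F(\tilde X)$. By the martingale property, $\EE|\Psi(X_3)|\le\EE|\Psi(X_4)|$. It follows that $\EE|\Psi(\tilde X_3)|\le C\calC/s$.

We have $\tilde X_3''=\pm s$ and, with the same sign, $\tilde X_3=z^\pm(\tilde X_1,\tilde X_2)+(\Psi(\tilde X_3),0)$. Therefore
\[
\big|\EE\phi(X_3)-s^{-1}\EE[\tilde X_3''\,\omega(\tilde X_1,\tilde X_2)]\big|\le Cs^{-3}\calC.
\]
Since $\tilde X_2''=0$ and $\EE[(X_3''-X_2'')\omega(\tilde X_1,\tilde X_2)]=0$, the second expectation has absolute value at most $\EE\Delta$. Hence $c_1s^3\EE\phi(X_3)\le\calC/2$ for a constant $c_1\in(0,1/4]$, and
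\[
\EE f_0(X)\le\tfrac12\EE f_0(X)\le\tfrac12\EE\Delta-c_1s^3\EE\phi(X_3).
\]
Thus $\beta_i(x)=\frac12\min_{y\in S_i}\|x-y\|-1_{\{i=3\}}c_1s^3\phi(x)$ defines a $1$-hedge for $f_0$, for every choice of signs.

\emph{Conclusion.} Choose the signs after seeing the sample. Then \eqref{e.cert} gives
\[
I_n(\eps)\le\eps+\hmu_5(g)-c_1s^3\sum_{S_1\times S_2}\big|\hmu_3(\{z^+\})-\hmu_3(\{z^-\})\big|.
\]
Each sample from $\mu_3$ determines a label $(v,w)$, uniform on $G^2$. It shares this label with another sample with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the samples have unshared labels, and then the sum is at least $1/2$. Finally, $(\hmu_5-\mu_5)(g)=O_P(n^{-1/2})$, and $n^{-1/2}=o(s^3)$ for $k\ge5$. Comparison with \eqref{e.exact} completes the proof.
\end{proof}

\end{document}
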